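\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\Tt}{\widetilde\Theta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{Hierarchical Learning With Private Contexts and No Feedback Channel:
Three Minimax Rates Set by the Shape of the Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In a hierarchy of learners, each selector routes a request to one child,
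using a context that only it observes. Only the root sees whether the
request succeeded. Earlier work delivers this response to the lower levels,
directly or through one bit per round. This paper determines how well the
hierarchy can learn when nothing is delivered, and a selector sees only its
own requests and their arrival times. Regret is measured against the
globally best joint routing policy. For every fixed tree, with $C$ contexts
per selector and a horizon $C\le T\le C^3$, the minimax regret takes one of
three values up to logarithmic factors. It is $C^{1/2}T^{1/2}$ for one
selector, $C^{1/3}T^{2/3}$ for several selectors on one path, and
$C^{1/4}T^{3/4}$ for every other tree, whatever its depth. The last lower
bound persists when every selector may send unlimited messages to its
descendants after each round. In a branching hierarchy, therefore, no form
of downward feedback improves the minimax rate. Adding messages in the
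upward direction restores $\sqrt{CT}$. The upper bounds come from a protocol
that signals downward through routing and upward through small changes in
the success rate. The $T^{3/4}$ bound embeds a two-party communication
problem in a tree with four leaves.
\end{abstract}

\noindent\textbf{Keywords:} Hierarchical learning automata, private
contexts, team decision problems, minimax regret, implicit communication,
information complexity.

\section{Introduction}
\label{sec:intro}

Suppose that a platform splits its requests between two providers, and that
each provider chooses between two models. The platform decides from its
record of the customer. Each provider decides from a feature that it
extracts for itself. The platform alone learns whether the answer was good.
The three decisions are coupled. A provider's best choice depends on which
customers it is sent, and the best split of customers depends on what each
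provider could do with them.

Classical hierarchies of learning automata give the response to every
active level~\cite{TR81,TP95}. Armstrong~\cite{Armstrong} observed that
deployed hierarchies often lack such a channel. He showed that one bit per
round, the sign of the change in a child's action probability, reproduces
the broadcast process exactly for a large class of update rules. That work
leaves two matters open. It requires the bit to be delivered, so it does
not cover a child that sees only its traffic. It also lets each level choose
its own context map, but gives no learning guarantee when the maps differ.
Behind both lies one question. How much does a hierarchy of opaque parties
lose because an interface is missing?

This paper answers the question for every tree. Traffic alone suffices to
learn the globally best policy, for arbitrary context maps. The number of
rounds needed to reach average regret $\varepsilon$ is nearly linear in the
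number $C$ of contexts at every depth. It is of order $C/\varepsilon^2$,
$C/\varepsilon^3$ or $C/\varepsilon^4$, according to the shape of the tree.

The platform above is already in the slowest class, and sending scores to
the providers does not move it out. Each provider may have about
$\varepsilon^{-2}$ ways to gain $\varepsilon$, each suited to a different
set of customers. Finding two that fit together can require
$C/\varepsilon^2$ bits to pass between the providers. These bits must travel
up through the responses, which carry only $\varepsilon^2$ bits of them per
round.

\subsection{Contributions}

\begin{enumerate}
\item \textbf{A classification of all trees} (Theorem~\ref{thm:main} and
Table~\ref{tab:rates}). The minimax regret without feedback has exponent
$1/2$, $2/3$ or $3/4$ in $T$.

\item \textbf{A silent protocol} (Theorem~\ref{thm:upper}). It is
deterministic and sends no messages. Its regret against the best joint
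policy is $\Ot(C^{1/4}T^{3/4})$ on every tree and for every joint law of the
contexts. A variant has regret $\Ot(C^{1/3}T^{2/3})$ when the selectors lie
on one path.

\item \textbf{The cost of silence} (Theorem~\ref{thm:chain}). With two or
more selectors, no silent strategy beats $C^{1/3}T^{2/3}$ by more than a
logarithmic factor.

\item \textbf{The cost of a fork} (Theorem~\ref{thm:fork}). If two selectors
are siblings, the same is true of $C^{1/4}T^{3/4}$, even with unlimited
downward feedback. This covers every update rule under broadcast and under
the one-bit protocol of~\cite{Armstrong}.
\end{enumerate}

\begin{table}[t]
\caption{Minimax regret for $C\le T\le C^3$, up to logarithmic factors.}
\label{tab:rates}
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Selectors & No messages & Downward messages & Two-way messages\\
\midrule
One & $C^{1/2}T^{1/2}$ & $C^{1/2}T^{1/2}$ & $C^{1/2}T^{1/2}$\\
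Several, on one path & $C^{1/3}T^{2/3}$ & open & $C^{1/2}T^{1/2}$\\
Any other tree & $C^{1/4}T^{3/4}$ & $C^{1/4}T^{3/4}$ & $C^{1/2}T^{1/2}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{What is not claimed}

The upper bounds hold for all $T\ge C$, but they are shown to be tight only
up to $T=C^3$, or $T=C^4$ for a path. Some restriction is necessary, since
for fixed $C$ there are finitely many policies and the regret is eventually
of order $\sqrt T$ up to logarithms. The selectors know the tree and the
round index. The protocol searches over all policies and is not
computationally efficient. The results are asymptotic in $C$, and the
constants in Theorem~\ref{thm:fork} are very poor.

\section{Related Work}
\label{sec:related}

\subsection{Hierarchies of automata}
Thathachar and Ramakrishnan~\cite{TR81} proved $\epsilon$-optimality for a
tree of automata without contexts. Barto and Anandan~\cite{BA85} studied
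automata that receive a context. Thathachar and Phansalkar~\cite{TP95}
obtained local convergence for hierarchies under a common response, and
Armstrong~\cite{Armstrong} transferred such results to the one-bit
interface. These analyses concern particular update rules and give no
minimax rates.

\subsection{Hierarchical bandits and teams}
Kao, Wei and Subramanian~\cite{KWS22} obtain $\Ot(\sqrt T)$ regret in
stochastic hierarchical bandits with a shared reward. Hou~\cite{Hou24}
obtains $O(T^{D/(D+1)})$ for $D$ stages with adversarial costs that are
revealed along the active path. In both models the comparator is a single
leaf. With private contexts the comparator is the optimum of a team decision
problem~\cite{Radner62}, which is NP-hard to compute even for two agents and
a known environment~\cite{TA85}. I know of no earlier minimax rate for a
routing hierarchy with private contexts at several levels.

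\subsection{Implicit and limited communication}
Sending information through arrival times is classical~\cite{AV96}.
Multiplayer bandit algorithms encode messages in collisions and
rewards~\cite{BP19,Gan26}. Lemma~\ref{lem:down} is an instance of this idea.
The difficulty here lies upward. A child may affect the response only on a
set of contexts that its parent does not know, and it must send a long
message while the hierarchy remains nearly optimal. The outer loop of the
protocol is policy elimination~\cite{Dudik11}. Hanna, Yang and
Fragouli~\cite{HYF22} and Lau et al.~\cite{LMJS26} study linear bandits in
which an agent has an explicit low-rate link to a learner.

\subsection{Communication lower bounds}
Section~\ref{sec:chain} uses the inequality of Hadar, Liu, Polyanskiy and
Shayevitz~\cite{HLPS19} for interactive correlation estimation.
Section~\ref{sec:fork} combines several known devices. They are the
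direct-sum method for information cost~\cite{BJKS04}, the passage from
discrepancy to information~\cite{BW16}, the inner-product
function~\cite{CG88}, sparse parity systems with no short
dependencies~\cite{BOT02}, and a weak form of the Friedgut--Kalai--Naor
theorem~\cite{FKN02}. Checking two private strings through a common witness
is in the spirit of distributed PCPs~\cite{ARW17}. The versions needed in
that section are proved there.

\section{System Model}
\label{sec:model}

\subsection{Hierarchy and information constraints}

A hierarchy is a rooted tree. Its internal nodes form the set $\mathcal S$
of \emph{selectors}, and each has at least two children. An
\emph{environment} consists of an input distribution, a context map
$\kappa_v$ into $[C]=\{1,\dots,C\}$ for each selector $v$, and a quality
function $q_\ell$ into $[0,1]$ for each leaf $\ell$. It is unknown to the
selectors, and their contexts may be correlated in any way.

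In round $t$ an independent input $X_t$ is drawn. Starting at the root, each
\emph{active} selector picks a child, until a leaf $\ell$ is reached. The
response $o_t\in\{0,1\}$ has mean $q_\ell(X_t)$. Three conditions apply.
\begin{description}
\item[M1] \emph{Private contexts.} Selector $v$ observes whether it is
active, and observes $\kappa_v(X_t)$ when it is.
\item[M2] \emph{Response at the root.} Only the root observes $o_t$.
\item[M3] \emph{Common schedule.} Every selector knows the tree, $C$, $T$
and $t$. The selectors may share a random seed. Their memory and
computation are unrestricted.
\end{description}

A strategy is \emph{silent} if selectors observe nothing else. It is
\emph{downward} if, between rounds, each selector may also send arbitrary
messages to its descendants. These may include all past responses and
contexts known to the sender. It is \emph{two-way} if messages between
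rounds may pass in any direction.

\subsection{Regret and the three rates}

A \emph{policy} $\pi$ gives each selector a map from $[C]$ to its children.
Its value $V(\pi)$ is the mean response under that routing, and
$V^*=\max_\pi V(\pi)$. Given the past and the seed, any strategy acts in
round $t$ as some policy $\pi_t$. Its regret is
\[
R=TV^*-\E\sum_{t\le T}o_t=\E\sum_{t\le T}\bigl(V^*-V(\pi_t)\bigr).
\]
Write $R_{\rm sil}\ge R_{\rm down}\ge R_{\rm two}$ for the minimax regret of
the three classes over all environments.

\begin{definition}[Shape]
A hierarchy is \emph{single} if it has one selector. It is a \emph{chain} if
it has several and they lie on one path from the root. Otherwise it is a
\emph{fork}, and some selector has two children that are selectors.
\end{definition}

Throughout, constants depend only on the tree, $C$ is sufficiently large,
and $\Ot$ and $\Tt$ hide powers of $\log T$. Information is in nats.

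\begin{theorem}[Three rates]\label{thm:main}
For every hierarchy and $C\le T\le C^3$,
\[
R_{\rm sil}=
\begin{cases}
\Theta(C^{1/2}T^{1/2})&\text{if it is single},\\
\Tt(C^{1/3}T^{2/3})&\text{if it is a chain},\\
\Tt(C^{1/4}T^{3/4})&\text{if it is a fork}.
\end{cases}
\]
For every fork, also $R_{\rm down}=\Tt(C^{1/4}T^{3/4})$. For every
hierarchy, $R_{\rm two}=\Theta(\sqrt{CT})$.
\end{theorem}

The theorem combines Theorems~\ref{thm:upper}, \ref{thm:chain}
and~\ref{thm:fork} with Proposition~\ref{prop:two}. For a single selector
the three classes coincide.

\section{The Silent Protocol}
\label{sec:protocol}

The protocol follows a schedule that is fixed in advance, so every selector
knows the purpose of every round. The \emph{default} map sends all contexts
to the first child. A selector with no instruction uses it.

Each accuracy claim below follows from Hoeffding's inequality, with a union
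bound where the claim is uniform. Sample sizes are chosen so that each claim
fails with probability at most $T^{-2}$. Only $O(T)$ claims are used by round
$T$, so failures add $O(1)$ to the regret. The proofs assume that none
occurs.

For a node $c$, a \emph{$c$-rectangle} is a set of inputs
\[
\{X:\kappa_u(X)\in B_u\text{ for every proper ancestor $u$ of $c$}\},
\qquad B_u\subseteq[C].
\]
There are $2^{O(C)}$ of them. The inputs that $\pi$ routes to $c$ form a
$c$-rectangle, written $B_c(\pi)$.

\subsection{Signalling down and up}

\begin{lemma}[Sending down]\label{lem:down}
A selector can deliver $b$ bits to all selectors in its subtree, without
error, in $O(b)$ rounds.
\end{lemma}

\begin{proof}
Take the edges $(p,c)$ of the subtree from the top down, and reserve one
round per edge and bit. In that round the ancestors of $p$ route to $p$.
Then $p$ picks $c$ to send a one and another child to send a zero. Node $c$
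reads the bit from its own activity.
\end{proof}

Fix $\beta\in(0,1)$. A \emph{lever} of a selector $v$ is a pair of policies
$\pi^0,\pi^1$ that agree outside the subtree of $v$ and satisfy
$|V(\pi^0)-V(\pi^1)|\ge6\beta$. A lever is described by $O(C)$ bits.

\begin{lemma}[Calling the root]\label{lem:up}
Suppose that $v$ holds either a lever and a note of $O(C)$ bits, or nothing.
In $\Ot(C/\beta^2)$ rounds the root learns which case holds. In the first
case it also learns the lever and the note.
\end{lemma}

\begin{proof}
A lever of $v$ is also a lever of its parent $p$, so it suffices to inform
$p$ and then repeat. If $v$ holds nothing, it takes $\pi^0=\pi^1$ to be the
default policy. It sends both policies down its subtree.

A \emph{burst} of length $n$ with bit $b$ has three steps. First $v$ sends
$b$ down its subtree. Then, for $n$ rounds, the ancestors of $v$ route
everything to $v$ and the subtree runs $\pi^b$. Finally the ancestors send
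their contexts from those rounds down to $p$, and the root does the same
with the responses. A burst takes $O(n\log C)$ rounds. Afterwards $p$ can
compute the average of $o_t\mathbf 1[X_t\in B]$ for every $v$-rectangle $B$.
Let $f_b(B)$ be its expectation. The two policies agree outside the subtree,
so
\[
f_0(B)-f_1(B)=V(\pi^0)-V(\pi^1)\qquad\text{for }B=B_v(\pi^0).
\]

Begin with two bursts of length $\Ot(C/\beta^2)$, with bits $0$ and $1$.
They give estimates with $|\hat f_b(B)-f_b(B)|\le\beta$ for all $B$. Node $p$
chooses $\hat B$ to maximise $|\hat f_0-\hat f_1|$. The maximum is at most
$2\beta$ if $v$ holds nothing and at least $4\beta$ if it holds a lever.
This separates the cases.

Now send each bit $b$ of the lever and the note in a burst of length
$\Ot(1/\beta^2)$. The average on $\hat B$ is within $\beta/2$ of
$f_b(\hat B)$, hence within $3\beta/2$ of $\hat f_b(\hat B)$. The nearer of
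$\hat f_0(\hat B)$ and $\hat f_1(\hat B)$ identifies $b$.
\end{proof}

A call may incur constant regret in every round. The protocol therefore uses
it only to set up a cheaper channel, which carries the bulk of the data.

\subsection{Phases}

Fix an optimal policy $\pi^*$. A phase with accuracy $\varepsilon$ starts
with a set $\Pi$ of policies that is known to all selectors and satisfies
\begin{equation}\label{eq:inv}
\pi^*\in\Pi,\qquad V(\pi)\ge V^*-\varepsilon\quad\text{for all }\pi\in\Pi.
\end{equation}
The first phase has $\varepsilon=1$ and contains all policies. Each later
phase halves $\varepsilon$. For $F\subseteq\mathcal S$, let $\pi^F$ be $\pi$
with the selectors in $F$ reset to the default. Put
$\beta=\varepsilon/(80|\mathcal S|)$, and take integers
$n_1=\Theta(C\beta^{-2}\log T)$ and $n_2=\Theta(\beta^{-2}\log T)$ with large
constants.

\begin{definition}[One phase]\label{def:phase}\leavevmode
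\begin{enumerate}
\item \emph{Survey.} For each leaf $\ell$, route a batch $\mathcal B_\ell$ of
$n_1$ rounds to $\ell$. Each selector records its contexts, and the root also
records the responses. Each selector sends its record down its subtree.
Define
\[
\hat V(\pi)=\sum_\ell\frac1{n_1}\sum_{t\in\mathcal B_\ell}
o_t\,\mathbf 1[X_t\in B_\ell(\pi)].
\]
\item \emph{Collection.} Set $F=\emptyset$. Visit the non-root selectors $v$,
children before parents.
\begin{enumerate}
\item Node $v$ looks for $\pi\in\Pi$ with
$\hat g=|\hat V(\pi^F)-\hat V(\pi^{F\cup\{v\}})|\ge8\beta$. It calls the root
with the pair $\pi^F,\pi^{F\cup\{v\}}$ if it finds one, and with nothing
otherwise. The root sends the outcome down to everyone.
\item If there is a pair, $v$ uploads its record in \emph{slots} of $n_2$
rounds, one bit per slot, after a reference slot with bit $0$. For a zero,
everyone runs $\pi^F$. For a one they do the same, except that $v$ uses the
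default in the first $h=\lceil8\beta n_2/\hat g\rceil$ rounds. The root reads
a one if the average response differs from that of the reference slot by
more than $3\beta$. It sends the decoded record down to everyone.
\item If there is no pair, $v$ is added to $F$. Its slots are spent running a
fixed member of $\Pi$.
\end{enumerate}
\item \emph{Elimination.} Let $W(\pi)=\hat V(\pi^F)$. Keep the policies
$\pi\in\Pi$ with $W(\pi)\ge\max_\Pi W-\varepsilon/4$.
\end{enumerate}
\end{definition}

\begin{lemma}[Effect of a phase]\label{lem:phase}
Suppose $|\mathcal S|\ge2$. Every step of a phase can be carried out, and the
remaining policies satisfy~\eqref{eq:inv} with $\varepsilon/2$. The phase
lasts at least $C/\varepsilon^4$ rounds and has regret
$\Ot(C/\varepsilon^3)$.
\end{lemma}

\begin{proof}
A union bound over rectangles gives $|\hat V-V|\le\beta$ for all policies.

\emph{Collection.} The difference in step 2(a) involves only leaves below
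$v$. It depends on the responses and on the contexts of $v$, of its
ancestors, and of its descendants outside $F$. The default map reads no
context. The ancestors' records arrived in step 1, and those descendants
have already uploaded theirs. So $v$ can compute $\hat g$.

The true gap $g$ satisfies $|g-\hat g|\le2\beta$. If $\hat g\ge8\beta$, the
pair is a lever and $\frac34\hat g\le g\le\frac54\hat g$. Also $h\le n_2$,
and
\begin{equation}\label{eq:shift}
6\beta n_2\le hg\le10\beta n_2+1.
\end{equation}
Every slot average is within $\beta$ of its mean. A zero slot thus differs
from the reference by at most $2\beta$, and a one slot by at least $4\beta$.
The upload is decoded correctly. If instead $v$ joins $F$, then $g\le10\beta$
for every $\pi\in\Pi$. By induction, at all times,
\begin{equation}\label{eq:frozen}
|V(\pi^F)-V(\pi)|\le10\beta|F|\qquad(\pi\in\Pi).
\end{equation}

\emph{Elimination.} Everyone now has the records of all selectors outside $F$
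and can compute $W$. Since $|F|<|\mathcal S|$, \eqref{eq:frozen} gives
$|W-V|\le10\beta|\mathcal S|=\varepsilon/8$ on $\Pi$. Hence $\pi^*$ is kept,
and every kept policy has value at least $V^*-\varepsilon/2$.

\emph{Cost.} There are $\Theta(n_1\log C)$ slots. They occupy between
$C/\varepsilon^4$ and $\Ot(C/\varepsilon^4)$ rounds. By \eqref{eq:inv},
\eqref{eq:shift} and~\eqref{eq:frozen}, each has regret $O(\varepsilon n_2)$.
All other steps take $\Ot(C/\varepsilon^2)$ rounds in total.
\end{proof}

\begin{theorem}[Regret from traffic alone]\label{thm:upper}
Let $T\ge C$ and $|\mathcal S|\ge2$. Then $R_{\rm sil}=\Ot(C^{1/4}T^{3/4})$.
For a chain, $R_{\rm sil}=\Ot(C^{1/3}T^{2/3})$.
\end{theorem}

\begin{proof}
A phase with $\varepsilon<1$ starts only if the previous one has ended, which
requires $C/(2\varepsilon)^4\le T$. Summing $\Ot(C/\varepsilon^3)$ over dyadic
$\varepsilon\ge\frac12(C/T)^{1/4}$ gives the first bound.

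For a chain, take $\varepsilon=(C/T)^{1/3}$ and let $\Pi$ contain all
policies. Run the survey and the collection once, with no slots. Let $v$ be
the first selector that finds a pair, or the root if none does. Every selector
below $v$ is in $F$, and every other one is $v$ or an ancestor of $v$. So $v$
can compute $\hat V(\pi^F)$ for all $\pi$. It places a maximising policy
$\pi^F$ in the note of its call. The root sends this policy down, and it is
used for all remaining rounds. The proof of~\eqref{eq:frozen} did not
use~\eqref{eq:inv}, so the policy has value at least
$V^*-2\beta-10\beta|F|\ge V^*-\varepsilon$. The regret is
$\Ot(C/\varepsilon^2)+\varepsilon T$.
\end{proof}

\section{The Cost of Silence}
\label{sec:chain}

From now on write $y_t=2o_t-1$. The divergence between two laws on
$\{\pm1\}$ with means $\mu$ and $\mu'$ is at most their $\chi^2$ divergence:
\begin{equation}\label{eq:kl}
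\KL(\mu\,\|\,\mu')\le\frac{(\mu-\mu')^2}{1-\mu'^2}.
\end{equation}

\subsection{Hidden signs}

Let $v$ be the root or a selector child of the root. Its context $x_t$ is
uniform on $[C]$, and all other contexts are constant. Draw $\theta$ uniformly
from $\{\pm1\}^C$ and let $\varepsilon\le1/4$. At leaves reached through the
first child of $v$, $y_t$ has mean $\varepsilon\theta(x_t)$. At the other
leaves below $v$ it has mean $-\varepsilon\theta(x_t)$. All remaining leaves
return $o_t=0$.

Regret in this section is averaged over $\theta$, so the seed may be fixed.
Let $A_t$ indicate that $v$ is active. Let $\sigma_t(x)=1$ if $v$ would pick
its first child on context $x$ in round $t$, and $\sigma_t(x)=-1$ otherwise.
Put $m_t(\theta)=\ip{\theta}{\sigma_t}/C$.

\begin{lemma}[Information needed]\label{lem:need}
If the mutual information $I$ between $\theta$ and all observations of $v$ is
at most $C/8$, then $R\ge\varepsilon T/4$.
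\end{lemma}

\begin{proof}
An active round has regret $\varepsilon(1-m_t)/2$. An inactive round has regret
at least $1/2$, which is larger. For fixed $\sigma$,
$\E\exp(\lambda\ip{\theta}{\sigma}/C)\le\exp(\lambda^2/(2C))$. The
Donsker--Varadhan inequality gives $\lambda\,\E m_t\le I+\lambda^2/(2C)$.
Taking $\lambda=C/2$ yields $\E m_t\le1/2$.
\end{proof}

\begin{proposition}[Two-way messages]\label{prop:two}
For every hierarchy and $T\ge C$, $R_{\rm two}=\Theta(\sqrt{CT})$.
\end{proposition}

\begin{proof}
Both bounds are standard. With $K$ actions and $N$ experts, EXP4 has regret at
most $\sqrt{2TK\log N}$~\cite[Sec.~4.2]{BCB12}. Let the root run it with leaves
as actions and the $2^{O(C)}$ policies as experts. It draws a policy and sends
it down before each round. The update needs only the contexts on the active
path, which are sent up afterwards. For the lower bound let $v$ be the root.
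Comparison with fair responses gives $I\le\varepsilon^2T$ by~\eqref{eq:kl}.
Apply Lemma~\ref{lem:need} with $\varepsilon=\frac14\sqrt{C/T}$.
\end{proof}

\subsection{The lower bound}

\begin{theorem}[Hadar et al.~{\cite[Theorems 7.1 and 7.2]{HLPS19}}]
\label{thm:hlps}
Let $(U_t,W_t)_{t\le T}$ be independent pairs of uniform signs with
$\E U_tW_t=\rho$. Two parties hold $U$ and $W$ and run a randomised
interactive protocol with transcript $M$. Let $P$ be the resulting law, and
let $Q$ be the law of the same protocol when $\rho=0$. Then
\[
\KL(P_{M,U}\,\|\,Q_{M,U})\le\rho^2\,I_P(M;U,W).
\]
\end{theorem}

The theorem does not apply directly, because the child controls the law of
the responses. The next proof splits each response into a part that reveals
only the value of the child's map and a part that comes from a fixed
correlated source.

\begin{theorem}[Silent lower bound]\label{thm:chain}
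If $|\mathcal S|\ge2$ and $C\le T\le C^4$, then
$R_{\rm sil}=\Omega\bigl((CT^2/\log T)^{1/3}\bigr)$.
\end{theorem}

\begin{proof}
Let $v$ be a selector child of the root. Put
$\varepsilon=c\,(C/(T\log T))^{1/3}$ for a small constant $c$, and suppose that
$R<\varepsilon T/4$. The expected number of inactive rounds is at most $2R$.
Listing their number and positions gives
\begin{equation}\label{eq:entropy}
H(A_1,\dots,A_T)\le(2R+1)\log(T+1)=O(\varepsilon T\log T).
\end{equation}

\emph{Splitting the response.} Take $(U,W)$ as in Theorem~\ref{thm:hlps} with
$\rho=4\varepsilon$. In each active round a fair coin declares the round open
or closed. In an open round $x_t$ is uniform, and $y_t$ is drawn independently
with mean $2\varepsilon m_t$. In a closed round $y_t=W_t$, and $x_t=x$ with
probability
\[
\frac1C\Bigl(1+\tfrac12U_t\bigl(\theta(x)\sigma_t(x)-m_t\bigr)\Bigr).
\]
Given the past, the pair $(x,y)$ has probability
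$(1+2\varepsilon ym_t)/(2C)$ in an open round and
$(1+2\varepsilon y(\theta(x)\sigma_t(x)-m_t))/(2C)$ in a closed one. The
average is $(1+\varepsilon y\theta(x)\sigma_t(x))/(2C)$. The construction
therefore reproduces the true process.

For fixed $\theta$ this is a two-party protocol. The party holding $W$
simulates the root and announces $A_t$. The party holding $U$ simulates $v$,
draws the contexts privately, and announces the open responses. The
transcript $M$ consists of these announcements and the coins. Each open
response has conditional mean at most $2\varepsilon$ in absolute value. The
chain rule and~\eqref{eq:kl} give
\[
I(M;U,W\mid\theta)\le H(A_1,\dots,A_T)+4\varepsilon^2T.
\]
Let $\mathbf x$ be the contexts seen by $v$. Given $(M,U)$, their law does not
depend on $\rho$, since the likelihood factors between the two parties. Let
$P_\theta$ be the law of $(M,\mathbf x)$, and let $Q_\theta$ be its law when
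$U$ and $W$ are independent. Theorem~\ref{thm:hlps}, data processing
and~\eqref{eq:entropy} give
\begin{equation}\label{eq:closed}
\E_\theta\KL(P_\theta\|Q_\theta)=O(\varepsilon^3T\log T).
\end{equation}

\emph{The open rounds.} Under $Q_\theta$ each context is uniform and
independent of the past and of $W$. Thus $Q_\theta(M,\mathbf x)$ is a factor
that does not depend on $\theta$, multiplied by
$\prod_{t\text{ open}}(1+2\varepsilon m_t(\theta)y_t)$. For
$\vartheta\in\mathbb R^C$ define the law $Q_\vartheta$ by the same formula, with
$m_t(\vartheta)$ clipped to $[-1,1]$. Let $\bar Q$ be its average over
$\vartheta\sim\mathcal N(0,16\,\mathrm{Id})$. The divergence of
$\mathcal N(\theta,16\,\mathrm{Id})$ from this prior is $C/32$, so Jensen's
inequality gives
\[
\log\frac{Q_\theta}{\bar Q}\le\frac C{32}
+\E_{\vartheta\sim\mathcal N(\theta,16\,\mathrm{Id})}\log\frac{Q_\theta}{Q_\vartheta}.
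\]
Under $P_\theta$ an open response has conditional mean
$2\varepsilon m_t(\theta)$. By~\eqref{eq:kl}, each round contributes at most
\[
\tfrac43\cdot4\varepsilon^2\,\E\bigl(\ip{\theta-\vartheta}{\sigma_t}/C\bigr)^2
\le96\,\varepsilon^2/C
\]
to the expectation of the last term. Together with~\eqref{eq:closed},
\[
I(\theta;M,\mathbf x)\le\E_\theta\KL(P_\theta\|\bar Q)
\le O(\varepsilon^3T\log T)+\frac C{32}+\frac{96\,\varepsilon^2T}C.
\]
The first term is $O(c^3C)$. The last is $O(c^2C)$ because $T\le C^4$. For
small $c$ the total is at most $C/8$. The observations of $v$ are a function
of $(M,\mathbf x)$, so Lemma~\ref{lem:need} contradicts $R<\varepsilon T/4$.
\end{proof}

\begin{remark}[Where the response bit helps]\label{rem:bit}
If $v$ receives the responses in these environments, it can run EXP4 alone,
and the regret is $O(\sqrt{CT})$. On this family the bit of~\cite{Armstrong}
is worth a polynomial factor that no use of traffic can recover.
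\end{remark}

\section{The Cost of a Fork}
\label{sec:fork}

\begin{theorem}[Downward lower bound]\label{thm:fork}
For every fork and $C\le T\le C^3$,
\[
R_{\rm down}=\Omega\bigl(C^{1/4}T^{3/4}/\sqrt{\log C}\bigr).
\]
\end{theorem}

Each of two sibling selectors will own a list of $k$ strings of length
$\Theta(C)$. Their parent's policy spells out two strings and a witness. It
does best when the strings come from the two lists and the witness shows that
they are related. A strategy with small regret thus detects whether a related
pair exists. Detection needs $\Omega(kC)$ nats, and a response carries only
about $1/k$.

\subsection{A relation that is hard to detect}

Put $\delta=120^{-2}$ and $\nu=8/\delta$. Let $n$ be even and $m=(\nu+1)n$.
Split strings $\alpha,\beta\in\{\pm1\}^m$ into $n$ blocks with positions
$0,\dots,\nu$. Define the word $g(\alpha,\beta)\in\{\pm1\}^n$ by
\[
g_j(\alpha,\beta)=\alpha_{j,0}\,\beta_{j,0}\,
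(-1)^{\#\{1\le r\le\nu\,:\,\alpha_{j,r}=\beta_{j,r}=-1\}}.
\]
Given indices $j_1,j_2,j_3\in[n/2]$ for each $j\in[n]$, define
\[
\mathcal K=\bigl\{(w_{j_1}w_{j_2}w_{j_3})_{j\le n}:w\in\{\pm1\}^{n/2}\bigr\},
\qquad
\Lambda(\alpha,\beta)=\frac{2^n}{|\mathcal K|}\,
\mathbf 1[g(\alpha,\beta)\in\mathcal K].
\]
Expectations and norms in the next lemma refer to independent uniform
$\alpha$ and $\beta$.

\begin{lemma}[The relation]\label{lem:rel}
The indices can be chosen so that the following hold.
\begin{enumerate}
\item[(a)] $\Lambda$ is a probability density with uniform marginals.
\item[(b)] The word $g(\alpha,\beta)$ is within Hamming distance $n/10$ of
$\mathcal K$ with probability at most $2^{-0.03n}$.
\item[(c)] For all real functions $f$ and $h$,
$\E[f(\alpha)h(\beta)\Lambda]\ge\E f\,\E h-8^{-n}\|f\|_2\|h\|_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
If either string is fixed, the signs in position $0$ of the other make $g$
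uniform. This gives (a). It also gives (b), since $|\mathcal K|\le2^{n/2}$ and
a ball of radius $n/10$ has at most $2^{0.47n}$ points.

Call $S\subseteq[n]$ \emph{even} if every index occurs an even number of times
among the triples $(j_1,j_2,j_3)$, $j\in S$. Choose all indices independently
and uniformly. Counting pairings of the $3s$ positions shows that a set of
size $s$ is even with probability at most $(6s/n)^{3s/2}$. The expected number
of nonempty even sets of size at most $\delta n$ is therefore at most
\[
\sum_{1\le s\le\delta n}(en/s)^s(6s/n)^{3s/2}
\le\sum_{s\ge1}(40\sqrt\delta)^s=\tfrac12.
\]
Fix a choice with none. The Fourier expansion of the subgroup $\mathcal K$
gives $\Lambda=\sum_{S\text{ even}}\prod_{j\in S}g_j$. On its own block, $g_j$
is the tensor product of a rank-one sign matrix and a Hadamard matrix of order
$2^\nu$. Its operator norm on $L^2$ is $2^{-\nu/2}$. A nonempty even set thus
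contributes at most $2^{-\nu\delta n/2}\|f\|_2\|h\|_2=16^{-n}\|f\|_2\|h\|_2$ in
absolute value. There are at most $2^n$ such sets, which proves (c).
\end{proof}

Let $a=(a_1,\dots,a_k)$ and $b=(b_1,\dots,b_k)$ be lists of strings in
$\{\pm1\}^m$. Under $P_0$ all $2k$ strings are independent and uniform. For
$i\in[k]$, let $P_i$ have density $\Lambda(a_i,b_i)$ with respect to $P_0$.

\begin{lemma}[Information cost of detection]\label{lem:detect}
Let two parties holding $a$ and $b$ run a randomised protocol. Let $M$ be its
transcript, including the public randomness. For some $i\in[k]$, the laws of
$M$ under $P_0$ and $P_i$ are at total variation distance at most
\[
\frac{I_{P_0}(a,b;M)}{kn}+\frac1n+2^{-n}.
\]
\end{lemma}

\begin{proof}
Work under $P_0$. The strings are independent, so some $i$ satisfies
$I(a_i;M)+I(b_i;M)\le I(a,b;M)/k$. The likelihood of a transcript is a function
of $a$ times a function of $b$. Hence, given $M$, the strings $a_i$ and $b_i$
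are independent. Let $f$ and $h$ be their conditional densities with respect
to the uniform law. The likelihood ratio of $M$ under $P_i$ against $P_0$ is
$\E[fh\Lambda]$.

Put $f'=f\mathbf 1[f\le e^n]$ and $h'=h\mathbf 1[h\le e^n]$. Then
$\|f'\|_2\|h'\|_2\le e^n$. Since $\Lambda\ge0$, Lemma~\ref{lem:rel}(c) gives
\[
1-\E[fh\Lambda]\le1-\E[f'h'\Lambda]\le(1-\E f')+(1-\E h')+2^{-n}.
\]
From $z\log z\ge-1/e$ it follows that $n(1-\E f')\le\E[f\log f]+1/e$, and
likewise for $h$. The average of $\E[f\log f]$ over $M$ is $I(a_i;M)$. The
total variation distance is the average of $(1-\E[fh\Lambda])_+$, and the
bound follows.
\end{proof}

\subsection{A test for membership in a list}

Given vectors $\varphi(1),\dots,\varphi(m)\in\{\pm1\}^k$, set
$\varphi(z+m)=-\varphi(z)$. For $x\in[m]$ and $z\in[2m]$ define
\[
\Phi_a(x,z)=\sum_{i\le k}a_i(x)\varphi_i(z),\qquad
G_a(\alpha)=\E_z\bigl|\E_x\,\alpha(x)\Phi_a(x,z)\bigr|,
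\]
where the averages are uniform. Below, $\|\cdot\|$ is the Euclidean norm. Given
$\eta>0$, call the list $a$ \emph{regular} if
\begin{equation}\label{eq:regular}
\max_{x,z}|\Phi_a(x,z)|\le\sqrt{6k\log m},\qquad
\Bigl\|\sum_id_ia_i\Bigr\|\le(1+\eta)\sqrt m\,\|d\|\quad(d\in\mathbb R^k).
\end{equation}

\begin{lemma}[Membership test]\label{lem:dict}
There are absolute constants $\eta\in(0,1/220]$ and $c_0>0$ such that, for
$k\le c_0m$, the vectors $\varphi(z)$ can be chosen as follows. A uniform list
is regular with probability $1-o(1)$ as $m\to\infty$. For every regular list:
\begin{enumerate}
\item[(a)] $G_a\le1+3\eta$ on $\{\pm1\}^m$, and $G_a(a_i)\ge1-2\eta$ for all $i$.
\item[(b)] If $\alpha\in\{\pm1\}^m$ and $G_a(\alpha)\ge1-8\eta$, then $\alpha$
differs from some $a_i$ or $-a_i$ in at most $n/40$ positions.
\item[(c)] For every $\sigma:[2m]\to\{0,1\}$,
$\E_x\bigl(\E_z\Phi_a(x,z)\sigma(z)\bigr)^2\le2$.
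\end{enumerate}
\end{lemma}

\begin{proof}
Let $\xi$ be uniform on $\{\pm1\}^k$, and draw $\varphi(1),\dots,\varphi(m)$ as
independent copies of $\xi$. Symmetrisation and the contraction
principle~\cite[Theorem~4.12]{LT91} give
\[
\E\sup_{\|c\|\le1}\Bigl|\E_z|\ip c{\varphi(z)}|-\E|\ip c\xi|\Bigr|\le4\sqrt{k/m}.
\]
If $c_0\le\eta^2/16$, one can therefore fix $\varphi$ with
\begin{equation}\label{eq:emp}
\Bigl|\E_z|\ip c{\varphi(z)}|-\E|\ip c\xi|\Bigr|\le\eta\|c\|\qquad(c\in\mathbb R^k).
\end{equation}
The first condition in~\eqref{eq:regular} fails with probability at most $2/m$,
by Hoeffding's inequality. An $m\times k$ matrix of independent signs has norm
at most $\sqrt m+O(\sqrt k+t)$ with probability at least
$1-2e^{-t^2}$~\cite[Theorem~4.6.1]{Vershynin18}. This gives the second
condition when $c_0$ is small in terms of $\eta$.

(a) Put $c_i=\ip\alpha{a_i}/m$ and $Z=\ip c\xi$. Then
$G_a(\alpha)=\E_z|\ip c{\varphi(z)}|$, and~\eqref{eq:regular} gives
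$\|c\|\le1+\eta$. Also $\max_i|c_i|\le\E|Z|\le\|c\|$. Both claims follow
from~\eqref{eq:emp}.

(b) Here $\E|Z|\ge1-10\eta$ and $\E Z^2\le1+3\eta$, so $\E(|Z|-1)^2\le23\eta$.
The sixth moment of $Z$ is at most $15\|c\|^6$. By Cauchy--Schwarz,
\[
\mathrm{Var}(Z^2)\le\E(Z^2-1)^2
\le\bigl(\E(|Z|-1)^2\bigr)^{1/2}\bigl(\E(|Z|+1)^6\bigr)^{1/2}=O(\sqrt\eta).
\]
On the other hand,
\[
\mathrm{Var}(Z^2)=2\Bigl(\|c\|^4-\sum_ic_i^4\Bigr)
\ge2\|c\|^2\bigl(\|c\|^2-\max_ic_i^2\bigr).
\]
Since $\|c\|\ge1-10\eta$, some $|c_i|$ is at least $1-O(\sqrt\eta)$. Then
$\alpha$ differs from $a_i$ or $-a_i$ in $O(\sqrt\eta)(\nu+1)n$ positions.
Choose $\eta$ so that this is at most $n/40$.

(c) Put $d=\E_z\sigma(z)\varphi(z)$. By~\eqref{eq:emp},
$\|d\|^2\le\E_z|\ip d{\varphi(z)}|\le(1+\eta)\|d\|$. The quantity in (c) is
$\|\sum_id_ia_i\|^2/m\le(1+\eta)^4\le2$.
\end{proof}

Part (c) creates the bottleneck. The entries of $\Phi_a$ are of order $\sqrt k$.
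Whatever map the child uses, a party that sees only $x$ observes a signal of
order one.

\subsection{The environment}

Let $p$ be a selector with selector children $v_a$ and $v_b$. All other
selectors have constant contexts. Leaves that lie below neither $v_a$ nor $v_b$
return $o_t=0$. Call a leaf below $v_a$ or $v_b$ \emph{live} if it is reached
through the first child of that selector.

Consider vectors $u=(\alpha,\beta,w)$ with $2m+n/2$ coordinates. \emph{Check}
$j$ is the equation $g_j(\alpha,\beta)=w_{j_1}w_{j_2}w_{j_3}$. It reads a tuple
$u^{(j)}$ of $N=2\nu+5$ coordinates, possibly with repeats. Let
$\mathcal E\subset\{\pm1\}^N$ be the set of the $2^{N-1}$ tuples that pass.
Define
\[
J(u)=\frac1n\sum_{j\le n}\sum_{\omega\in\mathcal E}
\bigl(\ip\omega{u^{(j)}}-N+1\bigr)_+.
\]
For a sign vector $u$, the summand is $\mathbf 1[u^{(j)}=\omega]$. So $J(u)$ is
the fraction of checks that $u$ passes.

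Put $\varepsilon=1/(10\sqrt{k\log C})$ and $\Gamma=(N+1)2^{N-1}$. An input has a
uniform sign $s$ and one of three equally likely types. All draws below are
uniform and independent.
\begin{description}
\item[Type 1.] Draw a coordinate $x$ of $\alpha$ and $z\in[2m]$. Node $p$ sees
$(x,s)$ and $v_a$ sees $z$. At the live leaves of $v_a$, $y_t$ has mean
$4\varepsilon s\,\Phi_a(x,z)$.
\item[Type 2.] Draw a coordinate $x$ of $\beta$ and $z\in[2m]$. Node $p$ sees
$(x,s)$ and $v_b$ sees $z$. At the live leaves of $v_b$ the mean is
$-4\varepsilon s\,\Phi_b(x,z)$.
\item[Type 3.] Draw $j\in[n]$, $\omega\in\mathcal E$ and $r\in\{0,\dots,N\}$.
Node $v_a$ sees $(j,\omega)$. If $r\ge1$, then $p$ sees $(x,s)$, where $x$ is
the $r$th coordinate read by check $j$, and the live leaves of $v_a$ have mean
$2\Gamma\varepsilon s\,\omega_r$. If $r=0$, then $p$ sees a special context
$*$. The live leaves of $v_a$ then have mean $-\Gamma\varepsilon(N-1)$, and all
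leaves below $v_b$ return $o_t=0$.
\end{description}
Every context not specified is a blank symbol, and every mean of $y_t$ not
specified is zero. If a list is not regular, its matrix $\Phi$ is replaced by
zero.

Each selector has $O(n)$ contexts. Choose an even $n=\Theta(C)$ so that they
fit in $[C]$. Then $m\le C$, and by~\eqref{eq:regular} all means lie in $[-1,1]$
for large $C$. Write $\mu^*=2V^*-1$ for the best mean of $y_t$, and put
\[
\mu_0=\frac\varepsilon3(3-5\eta),\qquad\Delta=\frac{\varepsilon\eta}3.
\]

\begin{lemma}[Gap in the optimum]\label{lem:gap}
Let $k\le c_0m$. With probability $1-o(1)$, $\mu^*\le\mu_0$ under $P_0$ and
$\mu^*\ge\mu_0+\Delta$ under each $P_i$, uniformly in $i$.
\end{lemma}

\begin{proof}
Each list is uniform under all these laws, by Lemma~\ref{lem:rel}(a). So both
are regular with probability $1-o(1)$. Assume that they are.

A response of zero is the worst possible. Some optimal policy therefore routes
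every input to $p$, routes $*$ to $v_a$, and routes every other context of $p$
to $v_a$ or $v_b$. For such a policy put
\[
u(x)=\mathbf 1[(x,+1)\text{ goes to }v_a]-\mathbf 1[(x,-1)\text{ goes to }v_a].
\]
The corresponding difference for $v_b$ is $-u(x)$. Every vector $u$ with
entries in $\{-1,0,1\}$ arises in this way.

In type 1, picking the first child on context $z$ gains
$2\varepsilon\,\E_x\alpha(x)\Phi_a(x,z)$, and any other choice gains zero. Since
$\varphi(z+m)=-\varphi(z)$, the best map of $v_a$ gains $\varepsilon G_a(\alpha)$
on average. Type 2 gives $\varepsilon G_b(\beta)$ in the same way. In type 3,
picking the first child on $(j,\omega)$ gains
$\Gamma\varepsilon(\ip\omega{u^{(j)}}-N+1)/(N+1)$. The best map gains
$\varepsilon J(u)$ on average. Types 1 and 3 use disjoint contexts of $v_a$, so
\[
\mu^*=\frac\varepsilon3\max_u\bigl(G_a(\alpha)+G_b(\beta)+J(u)\bigr).
\]
The sum is convex in $u$, so the maximum is attained at a sign vector.

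Under $P_i$, take $\alpha=a_i$, $\beta=b_i$ and a $w$ that passes every check. By
Lemma~\ref{lem:dict}(a) the sum is at least $3-4\eta$.

Under $P_0$, suppose that the sum exceeds $3-5\eta$ at a sign vector. By
Lemma~\ref{lem:dict}(a) and $J\le1$, both $G_a(\alpha)$ and $G_b(\beta)$ exceed
$1-8\eta$, and $J(u)>1-11\eta$. By Lemma~\ref{lem:dict}(b), one of the $4k^2$
words $g(\pm a_i,\pm b_{i'})$ is within distance $n/20+11\eta n\le n/10$ of
$\mathcal K$. By Lemma~\ref{lem:rel}(b) this has probability at most
$4k^22^{-0.03n}=o(1)$.
\end{proof}

\begin{lemma}[Information in the responses]\label{lem:channel}
Every downward strategy in this environment can be simulated by two parties
holding $a$ and $b$. The transcript $M$ contains all responses and satisfies
$I_{P_0}(a,b;M)=O(\varepsilon^2T)$.
\end{lemma}

\begin{proof}
The seed, the type of each input and the context of $p$ are drawn publicly. One
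party simulates the subtree of $v_a$, and the other that of $v_b$. When a
request enters its subtree, a party privately draws the rest of the input from
its conditional law, which does not depend on the lists. It routes the request,
draws the response from its own list, and announces it. Any other request has
response zero.

Selectors outside the two subtrees receive no messages from inside them. Their
choices and messages are therefore functions of the transcript, and both
parties can compute them. So the simulation is exact.

Compare the transcript with a reference law in which the responses forced to
zero are zero and all others are fair coins. This law does not depend on
$(a,b)$, so $I_{P_0}(a,b;M)$ is at most the expected divergence from it. By the
chain rule and~\eqref{eq:kl}, each unforced response contributes at most the
expected square of its conditional mean. By Jensen's inequality one may also
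condition on the maps that $v_a$ and $v_b$ use in that round. These are
determined before the input is drawn. In types 1 and 2, $z$ is independent of
the public draw, so Lemma~\ref{lem:dict}(c) bounds the expected square by
$32\varepsilon^2$. In type 3 every unforced mean is $O(\varepsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fork}]
Take $k=\lceil c\sqrt{T/C}\,\rceil$. Since $T\le C^3$, a small constant $c$
ensures $k\le c_0m$. Then
\[
\frac{\varepsilon^2T}{kn}=O\Bigl(\frac1{\log C}\Bigr),\qquad
\Delta^2T=\Omega\Bigl(\frac C{\log C}\Bigr).
\]
Fix a downward strategy. By Lemmas~\ref{lem:detect} and~\ref{lem:channel}, for
some $i$ the laws of the responses under $P_0$ and $P_i$ are at total variation
distance $o(1)$.

Suppose that the regret is at most $\Delta T/8$ in every environment. Let
$\bar y$ be the average of the $y_t$, and $\bar\mu$ the average of their
conditional means $2V(\pi_t)-1$. Then $\E(\bar y-\bar\mu)^2\le1/T$, so
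$|\bar y-\bar\mu|<\Delta/4$ with probability $1-o(1)$. Also $\bar\mu\le\mu^*$
always, and $\E(\mu^*-\bar\mu)\le\Delta/4$. By Markov's inequality,
$\bar\mu\ge\mu^*-\Delta/2$ with probability at least $1/2$.

By Lemma~\ref{lem:gap}, the event $\bar y\ge\mu_0+\Delta/4$ has probability
$o(1)$ under $P_0$ and at least $1/2-o(1)$ under $P_i$. This is a contradiction.
Some environment therefore has regret above $\Delta T/8$, which is
$\Omega(T/\sqrt{k\log C})=\Omega(C^{1/4}T^{3/4}/\sqrt{\log C})$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\subsection{Choosing an interface}
A response channel helps when one lower selector has a problem that it can
solve alone (Remark~\ref{rem:bit}). It does not change the worst-case rate once
two siblings must fit their policies to the same parent.
Lemma~\ref{lem:channel} shows why. Its simulation remains valid if each sibling
is told its own quality functions at the start. More feedback cannot help,
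because the obstacle is what each sibling can tell the others. An interface that
also reports past contexts upward removes it (Proposition~\ref{prop:two}).

\subsection{Open problems}
The downward regret of a chain lies between $\sqrt{CT}$ and $C^{1/3}T^{2/3}$,
and its order is not determined here. Nor are the rates for horizons beyond the
ranges of Theorems~\ref{thm:chain} and~\ref{thm:fork}. The fork construction
correlates the contexts of a parent and a child, and independent contexts may
allow a better rate. The sharp dependence on the size of the tree is also open.

\subsection{Scope}
The environment is stationary, and all selectors follow the agreed strategy.
Messages pass between rounds. A parent that attaches its context to the request
being routed enlarges the child's policy class, and that is a different model.

\section{Conclusion}
\label{sec:conclusion}

A hierarchy with private contexts can learn its best joint policy from traffic
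alone. For $C\le T\le C^3$ its minimax rate depends only on whether it has one
selector, a chain of selectors or a fork. For forks, which include every
balanced tree with two or more levels of selectors, the silent protocol matches
every scheme of downward feedback up to logarithmic factors. A better
worst-case rate requires a channel in the upward direction.

\end{document}
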